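# A short proof that multi-level linear programs with unique solutions are hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Blair's theorem that, for each fixed $L\ge1$, $(L+1)$-level linear programs are $\Sigma_L^p$-hard, even when the optimal solution is unique. The proof makes the top $L$ players play a zero-sum game, in which rounding a fractional move always pays.

## 1 Introduction

The polynomial-time hierarchy [6] grades problems by the number of alternating quantifiers needed to state them. Its first level $\Sigma_1^p$ is NP, and its level $\Sigma_L^p$ corresponds to games with $L$ moves. A multi-level linear program is also a game, but its moves are continuous.

Jeroslow [5] proved that the optimal value problem for $(L+1)$-level linear programs is $\Sigma_L^p$-hard. His construction depends on how players break ties. Blair [2] gave a simpler construction and showed that hardness persists when the optimal solution is unique. His is the simplest earlier proof we know for general $L$. Sugishita and Carvalho [7] recently proved membership in $\Sigma_L^p$, quoting the lower bound from these two papers. For two levels, see also [1] and, with opposite objectives, [4].

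The difficulty is to make the players choose integers. Blair first encodes a formula as a knapsack game, and then penalizes each player for his own fractional variables. A player who rounds his move must know that the later players will not react to his disadvantage. Blair shows that they do not change their moves at all. This takes penalties that grow with the level, and an induction on the stability of optimal solutions under perturbation of the data.

We make one change: *a penalty paid by one team is received by the other.* The top $L$ players then have the same objective up to sign. Rounding helps a player against every fixed sequence of later moves, and in a zero-sum game it follows that it helps him against optimal play. It no longer matters whether the later players change their moves. We need neither the stability argument nor the knapsack encoding, and the penalty weight 2 works at every level.

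The two-team game, the extra player who measures distance to the nearest integer, and the use of small weights to separate solutions are taken from [2], which builds on [5]. Using powers of two as weights is the usual lexicographic perturbation. Taking a penalty larger than a Lipschitz constant is the classical exact penalty principle [3].

## 2 A Game at Level $L$ of the Hierarchy

We start from the same problem as [2].

> **THE SATISFIABILITY GAME:** We are given clauses $C_1,\dots,C_m$ in the variables $x_1,\dots,x_n$, and a partition of $1,\dots,n$ into consecutive blocks $I_L,\dots,I_1$. Players $L,\dots,1$ move in that order, and player $j$ chooses $x_i\in\{0,1\}$ for $i\in I_j$. The odd-numbered team wins if every clause is satisfied. Otherwise the even-numbered team wins.

The only result we quote is Stockmeyer's [6, Theorem 4.1]. It concerns Boolean sentences with $L$ alternating blocks of quantifiers, the first existential. Deciding their truth is $\Sigma_L^p$-complete, even if the matrix is in 3-CNF for odd $L$ and in 3-DNF for even $L$. Since a 3-DNF formula is the negation of a 3-CNF formula, *deciding whether the team of player $L$ can force a win is $\Sigma_L^p$-complete*, even with at most three literals per clause.

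Lemma 1 replaces winning and losing by a numerical score. Theorem 3, the main result, shows that a multi-level LP plays for this score.

Delete repeated literals from each clause. For $x\in[0,1]^n$, put

$$\ell_k(x)=\sum_{x_i\in C_k}x_i+\sum_{\neg x_i\in C_k}(1-x_i),\qquad q(x)=\min\{1,\ell_1(x),\dots,\ell_m(x)\},\tag{1}$$

and define the *score*

$$s(x)=q(x)+\sum_{i=1}^n2^{-i}x_i.\tag{2}$$

**Lemma 1** *Distinct 0–1 vectors have distinct scores. Such a vector has score at least $1$ if it satisfies every clause, and at most $1-2^{-n}$ otherwise. On $[0,1]^n$, changing one coordinate by $t$ changes the score by at most $\frac32|t|$.*

Proof: For a 0–1 vector, $q(x)$ is the truth value of the formula, and $s(x)$ is the number written in binary as $q(x).x_1x_2\ldots x_n$. This gives the first two assertions. Each variable has coefficient $0$ or $\pm1$ in each $\ell_k$. Changing one coordinate by $t$ therefore changes $q$ by at most $|t|$, and it changes the sum in (2) by at most $|t|/2$. □

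## 3 A multi-level LP that plays the game

In an $(L+1)$-level linear program, players $L,\dots,0$ choose their variables in that order, subject to common linear constraints. Each has a linear objective. A *position* for player $j$ is a choice of the earlier players' variables that extends to a feasible point. The *optimal solutions* from a position are defined recursively. Player 0 optimizes over all feasible points extending his position. Player $j\ge1$ optimizes over the optimal solutions from all the positions to which he can move. The optimal solutions of the program are those from the empty position of player $L$.

Our constraints are

$$\begin{array}{lll}0\le Q\le1, & Q\le\ell_k(X) & (1\le k\le m),\\ 0\le D_i\le X_i,\quad & D_i\le1-X_i\quad & (1\le i\le n).\end{array}\tag{3}$$

They can be satisfied exactly when $X\in[0,1]^n$. Player $j\ge1$ owns the $X_i$ with $i\in I_j$. Player 0 owns $Q$ and the $D_i$, and has the objective

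$$\max\ Q+\sum_{i=1}^nD_i.\tag{4}$$

Among players $1,\dots,L$, the odd ones maximize and the even ones minimize the single function

$$Z=Q+\sum_{i=1}^n2^{-i}X_i+2\sum_{j=1}^L(-1)^j\sum_{i\in I_j}D_i.\tag{5}$$

Given $X$, each variable of player 0 ranges over its own interval. His unique optimal reply is thus $Q=q(X)$ and $D_i=\delta(X_i)$, where $\delta(t)=\min\{t,1-t\}$. After this reply, $Z$ equals

$$F(X)=s(X)+2\sum_{j=1}^L(-1)^j\sum_{i\in I_j}\delta(X_i).$$

In particular, $F=s$ on 0–1 vectors.

**Lemma 2** *Let $X\in[0,1]^n$, $i\in I_j$ and $0<X_i<1$. Rounding $X_i$ to a nearest integer, with the other coordinates fixed, changes $F$ strictly in favor of player $j$.*

Proof: The coordinate moves by $\delta(X_i)>0$. Player $j$ gains $2\delta(X_i)$ from the penalty term. By Lemma 1 he loses at most $\frac32\delta(X_i)$ from the score. □

**Theorem 3** *The program (3)–(5) has a unique optimal solution, and all its coordinates are 0 or 1. The same holds from every 0–1 position at every level. The optimal solution of the program has $Q=1$ and $Z\ge1$ if the odd team can force a win in the Satisfiability Game. Otherwise it has $Q=0$ and $Z\le1-2^{-n}$.*

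Proof: Let $V_0=F$. For a position $p$ of player $j\ge1$, fractional or not, let

$$V_j(p)=\begin{cases}\max\{V_{j-1}(p,y):y\in\{0,1\}^{I_j}\}&\text{if $j$ is odd},\\ \min\{V_{j-1}(p,y):y\in\{0,1\}^{I_j}\}&\text{if $j$ is even}.\end{cases}\tag{6}$$

We show by induction on $j$ that optimal solutions from $p$ exist, and that all of them have $Z=V_j(p)$. We have seen this for $j=0$.

Let $j\ge1$. By the induction hypothesis, a move $y\in[0,1]^{I_j}$ results in $Z=V_{j-1}(p,y)$. This value is obtained by a fixed pattern of maxima and minima from the finitely many numbers $F(p,y,z)$, where $z$ runs over the 0–1 choices of players $j-1,\dots,1$. By Lemma 2, rounding a fractional coordinate of $y$ moves *every one* of these numbers strictly in favor of player $j$. It therefore does the same to $V_{j-1}(p,y)$. Rounding the coordinates one at a time, we see that each fractional move is strictly worse than some 0–1 move. So the optimal moves are exactly the 0–1 moves attaining (6), and the induction is complete.

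If $p$ and $y$ are 0–1 vectors, then $V_{j-1}(p,y)$ is the score of a 0–1 vector extending $(p,y)$. By Lemma 1, different $y$ give different values. From a 0–1 position there is thus just one optimal move, and it leads to another 0–1 position. The final reply of player 0 is also unique and 0–1. This proves the first two assertions.

Finally, a maximum is at least 1 when some term is, and a minimum is at least 1 when every term is. By (6) and Lemma 1, the inequality $V_L\ge1$ therefore says precisely that the odd team can force a win. The optimal solution has $Z=V_L=s(X)$ and $Q=q(X)$, so Lemma 1 gives the remaining assertions. □

The theorem does not exclude ties after a fractional move. However, the induction shows that all optimal continuations give the same $Z$. The proof and the solution are therefore the same under any rule for breaking ties.

The hardness theorem follows at once. We also recover the three kinds of question treated in [2, Corollary 5].

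**Corollary 4** *Fix $L\ge1$. For $(L+1)$-level linear programs with a unique optimal solution, it is $\Sigma_L^p$-hard to decide whether the optimal value of player $L$ is at least as good as a given rational number. Moreover, for each of the following questions about the optimal solution, either the question or its negation is $\Sigma_L^p$-hard:*

1. *Is $Q=1$?*
2. *Is $Z$, the objective value of players $1,\dots,L$, at least 1?*
3. *Are all the variables of the odd team 0? (Likewise for the even team $2,4,\dots$, if $L\ge2$.)*

Proof: The program can be written down in polynomial time. By Theorem 3, the team of player $L$ can force a win exactly when $Z$ is at least as good for him as $1-2^{-n-1}$. This proves the main assertion. Questions 1 and 2 identify the winner in the same way.

For question 3, consider the turn of a member of the losing team in the optimal solution. His best 0–1 move loses, so all his 0–1 moves lose. The resulting scores agree in all binary digits preceding his own block. Hence he chooses all 0's if he is even, and all 1's if he is odd.

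We can prevent the team in question from playing this way when it wins. For the even team, give player 2 a new variable $w$ and add $\neg w$ to every clause, so that a win requires $w=1$. For the odd team, give player 1 a new variable $w$ and add the clause $\neg w$, so that a win requires $w=0$. In this second case, also substitute $1-X_i$ for each $X_i$ in the resulting program. Neither modification changes the winner, and the team's variables are now all 0 exactly when it loses. □

We close with two variations, neither of which is needed above.

**Small coefficients.** Give player 0 further variables $T_1,\dots,T_{n+1}$, constrained by $T_{n+1}=0$ and $2T_i=X_i+T_{i+1}$. These standard halving equations determine the $T_i$ uniquely and give $T_1=\sum 2^{-i}X_i$, so $T_1$ may replace that sum in (5). With at most three literals per clause, all data of the program are then integers of absolute value at most 3. The optimal solution is still unique, and questions 1 and 2 are still hard. The coefficients in [2] are exponentially large.

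**The knapsack form.** Theorem 4 of [2] is stated for the game in which the odd team wants $\sum a_ix_i=u'$, for natural numbers $a_i\le c$ and $u'$. It adds that the optimal $X$ is unchanged when $u'$ is replaced in the program by a real $u$ with $|u-u'|\le2^{-L-1}$. With Blair's constraints and our objectives, the argument above gives this for all $|u-u'|\le\frac14$.

Replace the first line of (3) by

$$A-B+\sum a_iX_i=u,\qquad A,B\ge0,\qquad R\le A+B,\qquad R\le0.6.$$

Let player 0 own $A,B,R$ and the $D_i$, and maximize $R-2A-2B+\sum D_i$. Since $\min\{0.6,t\}-2t$ is strictly decreasing in $t$, he makes $A+B$ as small as possible. His reply is unique and has $R=\min\{0.6,|u-\sum a_iX_i|\}$. Use $3(0.6-R)$ in place of $q$ in (2) and of $Q$ in (5), and change the penalty weight from 2 to $3c+1$.

Changing one coordinate by $t$ now changes the score by at most $(3c+\frac12)|t|$, so Lemma 2 still holds. On 0–1 vectors, $3(0.6-R)$ equals a constant greater than 1 when $\sum a_iX_i=u'$, and equals 0 otherwise. The scores of these vectors are therefore distinct, are at least 1 exactly when the odd team has won, and are ordered independently of $u$. By the proof of Theorem 3, the optimal solution is unique, its $X$ is a 0–1 vector independent of $u$, and $Z\ge1$ exactly when the odd team can force a win.
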